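\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\m}{\mathfrak m}
\newcommand{\uH}{\underline H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The reach of roughness in functional principal components analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
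When curves are rough on part of their domain, the available risk bounds for functional principal components are governed by the lowest regularity $\uH$. We determine how much of this loss is unavoidable for an eigenvalue, and for the value of an eigenfunction at a given point. We consider $N$ curves with $\m\ge2$ noisy observations each, and an eigenvalue of fixed index with a fixed spectral gap. The mean-square increments obey a H\"older bound with a known Lipschitz exponent function taking values in $(0,1)$. Under an independent design with known density, the minimax risk is the usual rate plus a nonlocal term, which we identify up to an arbitrarily small change of exponent. Under a fourth moment condition, this term is $(N\m)^{-8\uH/(4\uH+1)}$. For Gaussian curves it is $N^{-4\m\uH/(4\uH+1)}$. The number of observations per curve thus enters the exponent, and the eigenvalues of Gaussian curves can be estimated at the parametric rate if and only if $(\m-1)\uH\ge1/4$. The Gaussian lower bound rests on a new prior, in which chains of hidden correlations mask each other across scales.
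\end{abstract}

\section{Introduction}

\subsection{Motivation}

The regularity of functional data often changes along the domain. \citet{WPK} describe it by a function $H$ such that $\EE(X_u-X_v)^2$ is of order $|u-v|^{2H_t}$ near $t$, and they use $H$ to tune functional principal components analysis (FPCA). For $N$ curves observed at about $\m$ independent random points each, their Corollary~1 bounds the quadratic risks of the eigenvalues and eigenfunctions, up to logarithms, by
\begin{equation}\label{eq:wpk}
N^{-1}+(N\m)^{-\frac{2\uH}{2\uH+1}}+(N\m^2)^{-\frac{\uH}{\uH+1}},\qquad \uH=\min_t H_t .
\end{equation}
Their Corollary~2 gives $N^{-1}+\m^{-2\uH}$, again up to logarithms, for a common design. In both cases the roughest part of the domain sets the rate.

For an integrated risk this is natural. It is less clear that a rough stretch should degrade an eigenvalue, or an eigenfunction at a distant point $t$. Pointwise bounds for the mean function involve $H_t$ alone \citep{GKP}. An eigenfunction, however, solves an integral equation, and its value at $t$ depends on the whole covariance. Borrowing a word from finite element analysis, we call the resulting error \emph{pollution}. We ask how much pollution every estimator must suffer.

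The closest earlier results use a single smoothness index. \citet{HMW} showed that, for twice differentiable curves, a few random observations per curve give root-$N$ eigenvalues and one-dimensional nonparametric rates for eigenfunctions. Minimax rates on a common grid are due to \citet{BPRR}, \citet{Bou} and \citet{HW}; the last paper also settles the eigenvalue rate. For independent designs, \citet{YY} treat eigenfunctions of growing index. \citet{Bel} finds, up to a logarithm, the integrated risk of the first eigenfunction of rough Gaussian curves with bounded $\m$. Nearest to our question, \citet{CH} obtain the eigenvalue rate $N^{-1}+(N\m)^{-8\beta/(4\beta+1)}$ on a class of bounded curves whose covariance has mixed Sobolev smoothness $\beta$. Its elbow at $1/4$ is that of quadratic functionals \citep{BR}.

We show that, under moment conditions, a term of this type with $\beta=\uH$ pollutes the eigenfunctions at every point. Our main finding is that Gaussian curves obey a different law. For them the pollution is
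\[
N^{-4\m\uH/(4\uH+1)},
\]
up to an arbitrarily small change of exponent. Each further observation per curve adds the same amount to the exponent, and the elbow moves to $\uH=1/\{4(\m-1)\}$. Thus a bounded number of points per curve gives root-$N$ eigenvalues, where \eqref{eq:wpk} asks for $\m\gtrsim N^{1/(2\uH)}$, and we find the exact number. On a common grid, the rate attached to $\uH$ applies at every point, even for Gaussian curves. These results concern a fixed index, a fixed spectral gap and a fixed noise level. Our estimators use $H$ and the design density. They serve to show that the lower bounds are sharp, and we do not study adaptation.

Several of our tools are borrowed. Expanding a smooth functional around a pilot estimate, with independent subsamples for the factors, follows \citet{Nem} and \citet{KL}. We truncate the multilinear terms in the spirit of \citet{KP} and \citet{Rob}. \citet{KV} recover a spectrum from unbiased estimates of its moments. Our lower bound uses moment matching and Hermite expansions as in \citet{CL}, and clusters of nearby design points as in \citet{SGWH}. To our knowledge, the chains of Section~\ref{sec:idea} are new, as is their superposition with the sparse grid coefficients of \citet{Smo}.

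Section~\ref{sec:method} describes the model and the estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:num} evaluates the exponents in an example. The Appendix contains the assumptions and all proofs.

\section{Methodology}\label{sec:method}

\subsection{The data}

Let $X^{(1)},\dots,X^{(N)}$ be independent copies of a process $X$ on $[0,1]$, with unknown mean and covariance $\Gamma$. We observe the pairs $(Y^{(i)}_a,T^{(i)}_a)$, where
\begin{equation}\label{eq:data}
Y^{(i)}_a=X^{(i)}(T^{(i)}_a)+\sigma\varepsilon^{(i)}_a,\qquad 1\le a\le \m,\quad 1\le i\le N,
\end{equation}
and $\m\ge2$. In the independent design, the $T^{(i)}_a$ are independent with density $f_T$. In the common design, they are fixed and do not depend on $i$.

Kernels are identified with operators on $L^2[0,1]$, and $\Gamma^r$ is an operator power. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the $L^2$, operator and Hilbert--Schmidt norms. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$. We fix $j$, write $\lambda=\lambda_j$, and let $\psi$ be the associated continuous eigenfunction of unit norm. The constants in $\lesssim$ and $\asymp$ never depend on $N$ or $\m$.

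\subsection{Risks and sample paths regularity}

Let $H:[0,1]\to(0,1)$ be Lipschitz, and let $\Lambda,\delta>0$. The class $\cP$ consists of the continuous processes such that
\begin{equation}\label{eq:class}
\EE\|X\|_\infty^4\le\Lambda^4,\qquad \EE(X_u-X_v)^2\le\Lambda^2|u-v|^{2H_u}\ \ \text{for all }u,v,\qquad \inf_{k\ne j}|\lambda_k-\lambda_j|\ge\delta .
\end{equation}
Its Gaussian members form the class $\cG$. On both classes, $\delta\le\lambda\le\Lambda^2$ and $\lambda\|\psi\|_\infty\le\Lambda^2$. For $\cF\in\{\cP,\cG\}$, define
\[
R_\lambda(\cF)=\inf_{\widehat\lambda}\sup_{X\in\cF}\EE(\widehat\lambda-\lambda)^2,\qquad
R_t(\cF)=\inf_{\widehat y}\sup_{X\in\cF}\EE\{\widehat y-|\psi(t)|\}^2 .
\]
The absolute value removes the sign ambiguity. The rate that one expects from the regularity at $t$ alone is
\[
r_t=N^{-1}+(N\m)^{-2H_t/(2H_t+1)} .
\]
The pollution terms are
\begin{equation}\label{eq:Q}
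Q_\cP(\alpha)=(N\m)^{-8\alpha/(4\alpha+1)},\qquad Q_\cG(\alpha)=N^{-4\m\alpha/(4\alpha+1)} .
\end{equation}

\subsection{Estimators of powers of the covariance}\label{sec:words}

The rest of Section~\ref{sec:method} concerns the independent design. Put $d=1$ for $\cP$, and $d=\min\{\m-1,\lceil1/(4\uH)\rceil\}$ for $\cG$.

If $X$ is Gaussian and $w$ is small, tilting its law by $\exp(w\|X\|^2)$ gives a Gaussian law with covariance $\Gamma(I-2w\Gamma)^{-1}$, whatever the mean. Differentiating $r-1$ times at $w=0$ gives the joint cumulant
\begin{equation}\label{eq:cum}
\operatorname{cum}\big(\ip Xu,\ip Xv,\underbrace{\|X\|^2,\dots,\|X\|^2}_{r-1}\big)=2^{r-1}(r-1)!\,\ip u{\Gamma^rv}.
\end{equation}
For $r=1$, this holds for every process.

On each curve, form $d+1$ disjoint groups of $\m_0=\lfloor\m/(d+1)\rfloor$ observations, according to their indices. With sums running over group $g$, and $\delta_T$ the Dirac mass at $T$, let
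\[
\mathsf a_g=\frac1{\m_0}\sum_a\frac{Y_a}{f_T(T_a)}\,\delta_{T_a}\quad(g=1,2),\qquad
\mathsf s_g=\frac1{\m_0}\sum_a\frac{Y_a^2}{f_T(T_a)}\quad(g\ge3).
\]
Given $X$, these are independent, with means $X$ and $\|X\|^2+\sigma^2$. For $1\le r\le d$, take $r+1$ curves and set
\[
Z_r=\frac1{2^{r-1}(r-1)!}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\ \mathsf a_1^{(\pi(1))}\otimes\mathsf a_2^{(\pi(2))}\prod_{g=3}^{r+1}\mathsf s_g^{(\pi(g))} .
\]
Here $\pi$ runs over the partitions of $\{1,\dots,r+1\}$, with blocks numbered $1,\dots,|\pi|$. The number $\pi(g)$ of the block containing $g$ indicates the curve used. The moment-cumulant formula and \eqref{eq:cum} give $\EE Z_r=\Gamma^r$, since the shift by $\sigma^2$ does not change a joint cumulant.

A \emph{word} is a quantity
\begin{equation}\label{eq:word}
\ip u{\Gamma A_1\Gamma A_2\cdots A_q\Gamma v},
\end{equation}
where $u$, $v$ and the $A_l$ are known, and each $A_l$ is either the identity or a square-integrable kernel. A word is \emph{simple} if it has at most $d-1$ identities. After deleting them, it contains only powers $\Gamma^r$ with $r\le d$, separated by kernels. We estimate it without bias by replacing each $\Gamma^r$ with an average of independent copies of $Z_r$. Each factor uses its own batch of curves, and the batches have equal sizes.

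For a general word, let $n_0=N\m^2$, and let $\Pi_k$ project onto the histograms with $n_02^k$ equal bins. Write $\Pi^\perp=I-\Pi_0$ and $\Delta_k=\Pi_k-\Pi_{k-1}$. Replace each identity by $\Pi_0+\Pi^\perp$ and expand. Given an integer $J\ge0$, a term containing $s$ factors $\Pi^\perp$ is treated as follows.
\begin{enumerate}[(a)]
\item If $s<d$, substitute $\Pi^\perp=I-\Pi_0$ and expand again.
\item If $s\ge d$, replace these factors by $\Delta_{k_1},\dots,\Delta_{k_s}$, and sum over all $k_1,\dots,k_s\ge1$ with $k_1+\dots+k_s\le J$.
\end{enumerate}
Only simple words remain. Adding their estimators gives the \emph{estimator of depth $J$}.

\subsection{The algorithm}\label{sec:algo}

\medskip\hrule\smallskip
\noindent\textbf{Pointwise FPCA Algorithm}
\smallskip\hrule

\begin{enumerate}[Step 1:]
\item \textbf{Pilot.} Divide half of the curves into $2\lceil4/\uH\rceil+1$ batches. In each batch, average independent copies of $Z_1$, project onto histograms with $\lceil N^{1/4}\rceil$ bins in each variable, and symmetrize. Let $\widetilde\Gamma$ be the estimate whose median distance to all these estimates, in $\|\cdot\|_\HS$, is smallest \citep{NY}. Let $(\widetilde\lambda,v)$ be its $j$th eigenpair.

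\item \textbf{Expansion.} With $\widetilde G=(z-\widetilde\Gamma)^{-1}$, consider the following polynomial in the unknown $\Gamma$:
\[
P_0=\frac1{2\pi\mathrm i}\oint_{|z-\widetilde\lambda|=\delta/2}\ \sum_{0\le r<8/\uH}\widetilde G\{(\Gamma-\widetilde\Gamma)\widetilde G\}^r\,dz .
\]
Since $\widetilde G=z^{-1}I+z^{-1}\widetilde\Gamma\widetilde G$, both $\ip u{\Gamma P_0v}$ and $\ip u{\Gamma^2P_0v}$ are contour integrals of linear combinations of words. They are estimated word by word from the other half of the curves.

\item \textbf{Localization.} Let $h_i=2^{-i}/\m$. Let $u_i$ be the uniform density on the cell containing $t$ in the regular partition of mesh $h_i$. Let $i_*$ be the first $i\ge0$ with $h_i\le(N\m)^{-1/(2H_t+1)}$. Put $V_i=2^i/N$, $b_0=1$, and $b_i=h_i^{H_t}$ for $i\ge1$. Let $J_i$ be the first $J\ge0$ such that
\[
2^JV_i\ge b_i^2(n_0^d2^J)^{-4\uH}.
\]

\item \textbf{Estimation.} Let $\widehat\cL_1$ and $\widehat\cL_2$ estimate $\ip v{\Gamma P_0v}$ and $\ip v{\Gamma^2P_0v}$ at depth $J_0$. With $u_{-1}=0$, estimate $\ip{u_i-u_{i-1}}{\Gamma P_0v}$ at depth $J_i$, and let $\widehat\cL(t)$ be the sum over $0\le i\le i_*$.

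\item \textbf{Output.} Project $\widehat\cL_1$, $\widehat\cL_2$ and $\widehat\cL(t)$ onto $[\delta/2,\Lambda^2]$, $[\delta^2/2,\Lambda^4]$ and $[-\Lambda^2,\Lambda^2]$. Return $\widehat\lambda=\widehat\cL_2/\widehat\cL_1$ and $\widehat\psi(t)=\widehat\cL(t)/\widehat\cL_2^{1/2}$. If an earlier step is undefined, return zero.
\end{enumerate}
\hrule

\section{Theoretical properties}\label{sec:theory}

The assumptions are listed in Appendix~\ref{sec:ass}. Assumption~\ref{ass:data} fixes the noise and the design. Assumption~\ref{ass:int} says that $\cG$ has an interior point whose eigenfunction is nonzero at two given places. It holds for every $t$ once $\delta/\Lambda^2$ is below a constant depending on $j$.

\subsection{Lower bounds and rates of convergence}

\begin{theorem}\label{thm:low}
Let Assumptions~\ref{ass:data} and~\ref{ass:int} hold, with independent design, and let $\cF\in\{\cP,\cG\}$. For every $\alpha>\uH$ there is an $N_0$ such that, for all $N\ge N_0$ and $\m\ge2$,
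\[
R_\lambda(\cF)\gtrsim N^{-1}+Q_\cF(\alpha),\qquad R_t(\cF)\gtrsim r_t+Q_\cF(\alpha).
\]
\end{theorem}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass:data} hold, with independent design, and let $\cF\in\{\cP,\cG\}$. Choose the sign of $\psi$ so that $\ip v\psi\ge0$, with $v$ from Step~1. There is a constant $C$ such that, uniformly over $X\in\cF$, $t\in[0,1]$ and $N,\m\ge2$,
\[
\EE(\widehat\lambda-\lambda)^2\lesssim N^{-1}+Q_\cF(\uH)\log^CN,\qquad
\EE\{\widehat\psi(t)-\psi(t)\}^2\lesssim r_t+Q_\cF(\uH)\log^CN .
\]
If $Q_\cF(\uH)\le N^{-1}$, the terms containing $Q_\cF$ can be omitted.
\end{theorem}

We first draw the consequences for a fixed number of points per curve.

\begin{corollary}\label{cor:fixed}
Under the conditions of Theorem~\ref{thm:low}, fix $\m\ge2$ and let $N\to\infty$. Then
\[
R_\lambda(\cG)=N^{-\min\left\{1,\ \frac{4\m\uH}{4\uH+1}\right\}+o(1)},\qquad
R_t(\cG)=N^{-\min\left\{\frac{2H_t}{2H_t+1},\ \frac{4\m\uH}{4\uH+1}\right\}+o(1)} .
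\]
Moreover, $R_\lambda(\cG)=O(N^{-1})$ if and only if $(\m-1)\uH\ge1/4$. For $\cP$, the same statements hold with $\m$ replaced by $2$ in the exponents and in this condition.
\end{corollary}

The next corollary covers growing $\m$, as in \citet{WPK}.

\begin{corollary}\label{cor:grow}
Under the conditions of Theorem~\ref{thm:low}, the following hold for large $N$.
\begin{enumerate}[(i)]
\item If $\m\ge1+1/(4\uH)$, then $R_\lambda(\cG)\asymp N^{-1}$ and $R_t(\cG)\asymp r_t$.
\item If $\uH>H_t/(4+4H_t)$, then $R_t(\cP)\asymp r_t$. If $\uH<H_t/(4+4H_t)$, and $\m\le N^\gamma$ for some $\gamma<(1-4\uH)/(8\uH)$, then $R_t(\cP)/r_t\to\infty$.
\item Uniformly over $\cP$, $\ \EE\|\widehat\psi-\psi\|^2\lesssim N^{-1}+\int_0^1(N\m)^{-2H_s/(2H_s+1)}ds$.
\end{enumerate}
\end{corollary}

Part (iii) removes the last term of \eqref{eq:wpk}, which is the dominant one when $\m^{2\uH}\ll N$. For the common design, the exponent found by \citet{WPK} cannot be improved at any point.

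\begin{theorem}\label{thm:common}
Let Assumptions~\ref{ass:data} and~\ref{ass:int} hold, with common design, and let $\cF\in\{\cP,\cG\}$. For every $\alpha>\uH$, all large $N$ and all $\m\ge2$,
\[
N^{-1}+\m^{-2\alpha}\ \lesssim\ R_\lambda(\cF),\ R_t(\cF)\ \lesssim\ N^{-1}+\m^{-2\uH}.
\]
\end{theorem}

For constant regularity, rates of this form are known \citep{BPRR,HW}. The point of Theorem~\ref{thm:common} is that $H_t$ does not appear.

All the lower bounds use processes $X^0+X^1$. Here $X^0$ is any process satisfying Assumption~\ref{ass:int}, and $X^1$ is an independent finite combination of Lipschitz functions with centered sub-Gaussian coefficients. If $X^0$ belongs to the class $\mathcal X(H,L)$ of \citet{WPK}, so does $X^0+X^1$. However, the remainder constant in their definition then depends on $N$ and $\m$. Our bounds are uniform over \eqref{eq:class}, and we claim no lower bound for subclasses in which that constant is fixed.

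\subsection{The least favorable Gaussian processes}\label{sec:idea}

Take $\m+1$ disjoint intervals. The first and the last carry known smooth functions. Each of the other $\m-1$ carries a small, rapidly oscillating function with unknown signs. A Gaussian score links each interval to the next, so that the intervals form a chain. The product of the signs of the links affects the eigen-elements. A single curve cannot reveal it, because $\m$ points always miss one interval.

Information therefore comes only from different curves that are observed at almost the same time. With one chain, a single coincidence is already informative, and the resulting bound is too weak when $\m\ge3$. We superpose finitely many chains, oscillating at different scales, with signs and multiplicities taken from Smolyak's formula. Their effects on the eigen-elements have a nonzero sum. Their effects on the data cancel to high order, unless the coincidences are jointly very close.

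\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} evaluates Corollary~\ref{cor:fixed} for $\uH=1/20$ and $H_t=1/2$. Over $\cG$, six random points per curve are necessary and sufficient for root-$N$ eigenvalues. Over $\cP$ one needs $N^{2+o(1)}$ random points per curve, and on a common grid one needs $N^{10+o(1)}$.

\begin{table}[ht]
\centering\small
\caption{Exponents of $N^{-1}$ in the minimax risks, for $\uH=1/20$ and $H_t=1/2$.}\label{tab}
\begin{tabular}{l|ccccc}
$\m$ (fixed) & 2&3&4&5&$\ge6$\\\hline
$R_\lambda(\cG)$&1/3&1/2&2/3&5/6&1\\
$R_t(\cG)$&1/3&1/2&1/2&1/2&1/2\\
$R_\lambda(\cP)$ and $R_t(\cP)$&1/3&1/3&1/3&1/3&1/3
\end{tabular}
\end{table}

\appendix
\section{Appendix}

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}\label{ass:data}
In \eqref{eq:data}, $\sigma>0$ is fixed and the errors are standard Gaussian. The curves, the errors and the design points are mutually independent. The function $H$ and the constants $j,\Lambda,\delta$ are fixed and known. In the independent design, $f_T$ is known and bounded away from zero and infinity. In the common design, every subinterval of $[0,1]$ of length $C_0/\m$ contains a design point, for a fixed $C_0$.
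\end{assumption}

The estimators do not use $\sigma$, and the lower bounds hold when it is known.

\begin{assumption}\label{ass:int}
Some Gaussian process $X^0$ satisfies \eqref{eq:class} with constants $\Lambda_0<\Lambda$ and $\delta_0>\delta$. Its $j$th eigenfunction $\psi^0$ is nonzero at $t$ and at some minimizer of $H$.
\end{assumption}

When $\delta/\Lambda^2$ is small, one can take $X^0=c\sum_{l\le j}\sqrt l\,\xi_l\varphi_l$. Here the $\xi_l$ are independent standard Gaussian variables, and $\varphi_1\equiv1,\varphi_2,\dots$ is the cosine basis.

\subsection{Technical results for the upper bound}

\begin{lemma}\label{lem:word}
Consider a word \eqref{eq:word} in which $q$, $\|v\|$ and the Hilbert--Schmidt norms of the kernels are bounded by a constant. Let $V(u)=N^{-1}(\|u\|_1^2+\|u\|^2/\m)$. Uniformly over $\cF$, the estimator of depth $J$ has mean squared error at most a constant times
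\[
(1+J)^{2q}\left\{2^JV(u)+(n_0^d2^J)^{-4\uH}\Var\ip Xu\right\}.
\]
\end{lemma}

\begin{proof}
Consider first a simple word $\ip u{\Gamma^{r_0}B_1\Gamma^{r_1}\cdots B_p\Gamma^{r_p}v}$ in which only the operator norms of the kernels $B_l$ are assumed bounded. We show that its estimator has variance
\begin{equation}\label{eq:var}
\lesssim V(u)\prod_l\left(1+\|B_l\|_\HS^2/n_0\right).
\end{equation}
Write each batch average as its mean plus a centered part. The error is a sum of terms, one for each nonempty set of centered factors. By independence, a term with $s$ centered factors has second moment
\[
\lesssim N^{-s}\,\EE\ip{u'}{Z^{(1)}M_1Z^{(2)}\cdots M_{s-1}Z^{(s)}v'}^2 .
\]
Here the $Z^{(i)}$ are independent single copies of the relevant $Z_r$. We have dropped their centering, which can only increase the second moment. The deterministic factors satisfy $\|v'\|\lesssim1$, and either $u'=u$ or $\|u'\|\lesssim\|\Gamma u\|\lesssim\|u\|_1$. Each $M_i$ either equals one of the $B_l$, or contains a factor $\Gamma$ and has bounded Hilbert--Schmidt norm.

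It suffices to treat one partition $\pi$ in each $Z^{(i)}$. The expression is then a product of factors $\ip{u'}{\mathsf a}$, $\ip{\mathsf a}{M_i\mathsf a'}$, $\ip{\mathsf a}{v'}$ and $\mathsf s$. They use disjoint groups of observations, so they are independent given the curves. Put $\Xi=1+\|X\|_\infty^2$. Given $X$, the variance of $\ip{\mathsf a}\varphi$ is at most $C\Xi\|\varphi\|^2/\m$ for every $\varphi$. Splitting each $\mathsf a$ into its conditional mean and a centered part gives
\begin{gather*}
\EE[\ip{\mathsf a}\varphi^2\mid X]\lesssim\Xi\,(\|\varphi\|_1^2+\|\varphi\|^2/\m),\qquad \EE[\mathsf s^2\mid X]\lesssim\Xi^2,\\
\EE[\ip{\mathsf a}{M\mathsf a'}^2\mid X,X']\lesssim\Xi\,\Xi'\,(\|M\|_\op^2+\|M\|_\HS^2/\m^2).
\end{gather*}
If $d=1$, each curve contributes at most $\Xi^2$, whose mean is bounded by \eqref{eq:class}. Over $\cG$, every moment of $\Xi$ is bounded, by the equivalence of moments of Gaussian norms. The term is therefore $\lesssim V(u)\prod_{i<s}N^{-1}(1+\|M_i\|_\HS^2/\m^2)$, which proves \eqref{eq:var}.

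Now $\|\Pi_0\|_\HS^2=n_0$ and $1+\|\Delta_k\|_\HS^2/n_0\le2^k$. Hence each of the $O((1+J)^q)$ simple words produced by rules (a) and (b) has an estimator with variance $\lesssim2^JV(u)$.

Rule (a) creates no bias. For rule (b), we have $\Pi^\perp=\sum_{k\ge1}\Delta_k$ and, by \eqref{eq:class},
\[
\|\Gamma^{1/2}\Delta_k\Gamma^{1/2}\|_\op\le\EE\|(I-\Pi_{k-1})X\|^2\lesssim(n_02^k)^{-2\uH}.
\]
Write each $\Gamma$ as $\Gamma^{1/2}\Gamma^{1/2}$. The omitted terms sum to at most a constant times
\[
\|\Gamma^{1/2}u\|\,n_0^{-2s\uH}\sum_{k_1+\dots+k_s>J}2^{-2\uH(k_1+\dots+k_s)}\lesssim\|\Gamma^{1/2}u\|\,(1+J)^q(n_0^d2^J)^{-2\uH},
\]
because $s\ge d$. Finally, $\|\Gamma^{1/2}u\|^2=\Var\ip Xu$.
\end{proof}

\subsection{Technical results for the lower bounds}\label{sec:techlow}

\paragraph{Testing.} We use the method of two priors \citep[Section~2.7.4]{Tsy} in the following form. Suppose that the two mixture laws of the data are within $1/2$ in total variation. Suppose also that, with prior probability at least $7/8$, the target is within $\eta/4$ of $y_+$ under the first prior and of $y_-$ under the second, where $|y_+-y_-|\ge\eta$. Then the minimax quadratic risk is at least $\eta^2/128$. Indeed, under one of the mixtures, any estimator misses the corresponding $y_\pm$ by at least $\eta/2$ with probability at least $1/4$.

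Adding independent copies of $X^0$ to the curves cannot increase total variation. We therefore omit $X^0$ when comparing laws.

\paragraph{Perturbation.} Let $\Gamma^0$ be the covariance of $X^0$. For a continuous symmetric kernel $A$ near $\Gamma^0$, let $\lambda[A]$ and $\psi[A]$ be its $j$th eigen-elements, with $\psi[A]$ near $\psi^0$. Put
\begin{equation}\label{eq:y}
y[A]=\psi[A](t)=\ip{A(t,\cdot)}{\psi[A]}/\lambda[A].
\end{equation}
An isolated simple eigenvalue and its eigenvector depend analytically on the operator \citep{Kato}. Thus $\lambda[A]$ and $y[A]$ are smooth functions of the operator $A$ and the row $A(t,\cdot)\in L^2$. In particular, with $\lambda=\lambda[A]$ and $\psi=\psi[A]$,
\begin{equation}\label{eq:pert}
\begin{split}
\lambda[A+E]-\lambda[A]&=\ip\psi{E\psi}+O(\|E\|_\op^2),\\
y[A+E]-y[A]&=\lambda^{-1}\ip{E(t,\cdot)}\psi+O(\|E\|_\op).
\end{split}
\end{equation}

\paragraph{Geometry.} Fix $\beta$ with $\uH<\beta<\min(\alpha,1)$. By Assumption~\ref{ass:int}, there are disjoint closed intervals $U$ and $\bar U$, not containing $t$, on which $H\le\beta$ and, after a change of sign, $\psi^0>0$. Let $\bar e\ge0$ be a tent function supported on $\bar U$. Let $e\ge0$ be a tent function with peak $e(t)=1$, whose support avoids $U$, $\bar U$ and the zeros of $\psi^0$. We take this support so short that the terms $O(\|e\|)$ below are dominated by the terms they accompany. Write
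\[
D=e\otimes\bar e+\bar e\otimes e .
\]
All perturbations carry a small factor $\kappa>0$. It is fixed after $e$ and after the number of terms in the perturbation, and it does not depend on $N$. The kernels below are uniformly within $O(\kappa^2)$ of $\Gamma^0$. Their eigenfunctions therefore keep the sign of $\psi^0$, and stay away from zero, on $U$, on $\bar U$ and on the support of $e$. In particular, it suffices to separate the values of $y$ rather than those of $|y|$.

\begin{lemma}\label{lem:holder}
Let $0<h,\gamma\le1$, and let $C_H$ be the Lipschitz constant of $H$. Suppose that $|f|\le h^\gamma$, that $f$ is $h^{\gamma-1}$-Lipschitz, and that $H\le\gamma+C_Hh$ on the support of $f$. Then $|f(u)-f(v)|\lesssim|u-v|^{H_u}$ for all $u,v$.
\end{lemma}

\begin{proof}
We may assume that $u$ or $v$ is in the support. Let $x=|u-v|$ and $z=\max(x,h)$. Then $H_u\le\gamma+2C_Hz$, so $z^\gamma\lesssim z^{H_u}$. Hence $|f(u)-f(v)|\le2(x/z)z^\gamma\lesssim(x/z)z^{H_u}\le x^{H_u}$.
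\end{proof}

Lemma~\ref{lem:holder}, with the inequalities of Minkowski and Weyl, shows that every process $X^0+X^1$ used below satisfies \eqref{eq:class} when $\kappa$ is small.

\paragraph{Chains.} A \emph{field of resolution $K$} is a random function $f=\sum_i\omega_i\phi_i$, where the $\omega_i$ are independent uniform signs. The $\phi_i$ are continuous, bounded by a constant, and supported in subintervals of $U$ of length at most $2/K$. At most two of them are nonzero at any point, and $\sum_i\|\phi_i\|^2=1$.

A \emph{chain} of length $d$, with fields $f_l$, amplitudes $a_l$ and sign $\theta\in\{-1,1\}$, is the process
\begin{equation}\label{eq:chain}
\sum_{l=0}^d\xi_l(g_l+g_{l+1}),\qquad g_0=\kappa e,\quad g_l=a_lf_l\ \ (1\le l\le d),\quad g_{d+1}=\theta\kappa\bar e .
\end{equation}
The fields are independent. They are drawn once, from the prior, and are shared by all curves. The scores $\xi_l$ are independent standard Gaussian variables, drawn anew for each curve. Given the fields, a chain is a Gaussian process.

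\begin{lemma}\label{lem:spec}
Consider a fixed number of independent chains of length $d$, indexed by $p$, with amplitudes $a_{p,l}\to0$, signs $\theta\theta_p$, and fields of resolution at least $K$. Let $\Gamma_\theta$ be the sum of $\Gamma^0$ and their covariances given the fields. Put
\[
\varrho=\sum_p\theta_p\prod_{l=1}^da_{p,l}^2 ,
\]
and assume that $\sum_p\prod_la_{p,l}^2=O(|\varrho|)$ and $K^{-1/2}=o(|\varrho|)$. Then there are nonrandom numbers $\lambda_\pm$ and $y_\pm$ such that
\[
\lambda[\Gamma_\theta]=\lambda_\theta+o_\PP(|\varrho|),\quad y[\Gamma_\theta]=y_\theta+o_\PP(|\varrho|),\quad|\lambda_+-\lambda_-|\gtrsim|\varrho|,\quad|y_+-y_-|\gtrsim|\varrho| .
\]
\end{lemma}

\begin{proof}
Let $\mathbb V$ be a Euclidean space with orthonormal basis $(\mathsf f_{p,l})$, and let $F:\mathbb V\to L^2$ send $\mathsf f_{p,l}$ to $f_{p,l}$. Then
\[
\Gamma_\theta=\Gamma_*+C_\theta F^*+FC_\theta^*+FTF^*,\qquad \Gamma_*=\Gamma^0+\sum_p\kappa^2(e\otimes e+\bar e\otimes\bar e),
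\]
where $C_\theta x=\kappa\sum_p(a_{p,1}x_{p,1}e+\theta\theta_pa_{p,d}x_{p,d}\bar e)$. The matrix $T$ is block diagonal. Its block $T_p$ is tridiagonal, with diagonal entries $2a_{p,l}^2$ and off-diagonal entries $a_{p,l}a_{p,l+1}$. The row of $\Gamma_\theta$ at $t$ is $\Gamma_*(t,\cdot)+Fx_0$, where $x_0=\kappa\sum_pa_{p,1}\mathsf f_{p,1}$.

\emph{Removing the randomness.} The covariance operator $\mathcal K$ of a field has trace one and norm $O(1/K)$, and $\Var\|f\|^2\le2\operatorname{tr}\mathcal K^2$. It follows that $F^*F-I$, $F^*\Gamma_*$, $F^*e$, $F^*\bar e$ and $F^*\Gamma_*(t,\cdot)$ all have norm $O_\PP(K^{-1/2})$. At this cost, we may replace $F$ by the isometry $F(F^*F)^{-1/2}$. The map
\[
(\varphi,x)\mapsto(\varphi-FF^*\varphi+Fx,\ F^*\varphi)
\]
is then unitary on $L^2\oplus\mathbb V$. Up to errors $O_\PP(K^{-1/2})$, it carries $\Gamma_\theta\oplus0$ and its row to
\[
\begin{pmatrix}\Gamma_*&C_\theta\\C_\theta^*&T\end{pmatrix}\qquad\text{and}\qquad(\Gamma_*(t,\cdot),x_0).
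\]
Let $\lambda_\theta$ and $(\varphi_\theta,x_\theta)$ be the $j$th eigen-elements of this nonrandom operator, and define $y_\theta$ by the last expression in \eqref{eq:y}. The first two claims follow. The eigenvalue equation, evaluated at $t$, shows that $y_\theta=\varphi_\theta(t)$.

\emph{Eliminating $x_\theta$.} Let $\Sigma_\theta(z)=C_\theta(z-T)^{-1}C_\theta^*$ and $A_\theta=\Gamma_*+\Sigma_\theta(\lambda_\theta)$. Since $x_\theta=(\lambda_\theta-T)^{-1}C_\theta^*\varphi_\theta$, we have
\begin{equation}\label{eq:schur}
\lambda_\theta=\lambda[A_\theta],\qquad y_\theta=y[A_\theta]\,\big\{1-\ip{\psi[A_\theta]}{\Sigma_\theta'(\lambda_\theta)\psi[A_\theta]}\big\}^{-1/2}.
\end{equation}
The formula for the corner entry of the inverse of a tridiagonal matrix gives
\[
\Sigma_\theta(z)=\eta(z)\,e\otimes e+\bar\eta(z)\,\bar e\otimes\bar e+\theta\gamma(z)D,\qquad
\gamma(z)=\kappa^2\sum_p\frac{\theta_p\prod_la_{p,l}^2}{\det(z-T_p)} .
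\]
The functions $\eta$ and $\bar\eta$ do not depend on $\theta$. On a complex neighborhood of $\lambda_*=\lambda[\Gamma_*]$, they tend to zero uniformly, and $\gamma(z)=\kappa^2\varrho z^{-d}+o(|\varrho|)$. By Cauchy's formula, these estimates can be differentiated.

Thus $A_+-A_-=2\gamma(\lambda_+)D+o(|\lambda_+-\lambda_-|)$, within a fixed three-dimensional space of kernels. By \eqref{eq:schur}, $\lambda_+-\lambda_-=O(|\varrho|)$. Consequently,
\[
A_+-A_-=2\kappa^2\varrho\lambda_*^{-d}D+o(|\varrho|),\qquad
\Sigma_+'(\lambda_+)-\Sigma_-'(\lambda_-)=-2d\kappa^2\varrho\lambda_*^{-d-1}D+o(|\varrho|).
\]
Let $\dot\lambda$ and $\dot y$ be the derivatives of $\lambda[\cdot]$ and $y[\cdot]$ at $\Gamma_*$ in the direction $D$. Then \eqref{eq:schur} yields
\[
\lambda_+-\lambda_-=2\kappa^2\varrho\lambda_*^{-d}\dot\lambda+o(|\varrho|),\qquad
y_+-y_-=\kappa^2\varrho\lambda_*^{-d}\{2\dot y-d\,\dot\lambda\,y[\Gamma_*]/\lambda_*\}+o(|\varrho|).
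\]
Write $\psi_*=\psi[\Gamma_*]$. By \eqref{eq:pert}, $\dot\lambda=2\ip e{\psi_*}\ip{\bar e}{\psi_*}$, which is nonzero and is $O(\|e\|)$. Also $\dot y=\ip{\bar e}{\psi_*}/\lambda_*+O(\|e\|)$. Both leading coefficients are therefore nonzero.
\end{proof}

The last lemma is the combination formula behind the construction of \citet{Smo}. For $k\in\{1,2,\dots\}^d$, write $|k|=k_1+\dots+k_d$. For $n\ge d$ and $|k|\le n$, put
\[
c_k=(-1)^{n-|k|}\binom{d-1}{n-|k|}.
\]

\begin{lemma}\label{lem:smolyak}
Let $z\in\{1,2,\dots\}^d$ satisfy $|z|\le n$. If $\Phi(k)=\Phi(k\wedge z)$ for all $k$, the minimum being taken coordinatewise, then $\sum_{|k|\le n}c_k\Phi(k)=\Phi(z)$. In particular, $\sum_{|k|\le n}c_k=1$.
\end{lemma}

\begin{proof}
Set $\Phi(k)=0$ when a coordinate of $k$ is zero, and let $\nabla$ be the product of the $d$ backward differences. Since $\sum_{s\le i}(-1)^s\binom ds=(-1)^i\binom{d-1}i$, we have $\sum c_k\Phi(k)=\sum_{|k|\le n}\nabla\Phi(k)$. By assumption, $\nabla\Phi(k)=0$ unless $k\le z$. The sum over $k\le z$ telescopes to $\Phi(z)$.
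\end{proof}

\subsection{Main results: proofs}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We treat the terms separately.

\medskip\noindent\textbf{Part I: the terms $N^{-1}$ and $r_t$.}
Take $X^1=\kappa(\xi e+\bar\xi\bar e)$, where the standard Gaussian scores have correlation $0$ or $1/(2\sqrt N)$. The Kullback--Leibler divergence between the two samples of scores is at most $1/4$. The covariances differ by $\kappa^2D/(2\sqrt N)$. By \eqref{eq:pert}, both $\lambda$ and $y$ change by at least a constant times $N^{-1/2}$. This argument applies to either design.

Next, let $h=(N\m)^{-1/(2H_t+1)}$ and $e_h(s)=(1-|s-t|/h)_+$. Compare $X^1=\kappa\xi\bar e$ with $X^1=\kappa\xi(\bar e+h^{H_t}e_h)$. Even if the scores are revealed, the divergence is at most $C\kappa^2N\m h^{2H_t+1}=C\kappa^2$. By \eqref{eq:pert}, $y$ changes by $\kappa^2h^{H_t}\{\ip{\bar e}\psi/\lambda+O(\sqrt h)\}$. These processes are Gaussian, so Pinsker's inequality gives the two terms for both classes.

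\medskip\noindent\textbf{Part II: the term $Q_\cG(\alpha)$.}
Let $d=\m-1$. If $4d\alpha\ge1$, then $Q_\cG(\alpha)\le N^{-1}$ and Part~I suffices. Otherwise $\m$ takes one of finitely many values, and we regard it as fixed.

\smallskip\noindent\emph{Step 1: the priors.} For an integer $n>d$, put
\[
\tau=\frac{1-4d\beta}{n(1+4\beta)-d}>0,\qquad B=N^\tau,\qquad K_i=NB^i\quad(i\ge1).
\]
As $n\to\infty$, the number $4\beta(d+n\tau)$ tends to $4\m\beta/(4\beta+1)$. Fix $n$ so large that it is at most $4\m\alpha/(4\alpha+1)$, which is less than one. Then
\begin{equation}\label{eq:calib}
(N^dB^n)^{-4\beta}=B^{n-d}/N\ \ge\ Q_\cG(\alpha).
\end{equation}

Choose disjoint closed intervals $U_1,\dots,U_d\subset U$, and tent functions $\chi_l$ supported on $U_l$ with $\|\chi_l\|=1$. Let $\phi(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\}$, so that $\sum_{i\in\mathbb Z}\phi^2(x-i)=1$. A chain of \emph{level} $k=(k_1,\dots,k_d)$ has the fields
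\[
f_l(s)=\chi_l(s)\sum_{i\in\mathbb Z}\omega_{l,i}\,\phi(K_{k_l}s-i).
\]
The variance of $f_l(s)$ is $\chi_l^2(s)$ at every level. Points at distance at least $2/K_{k_l}$ involve disjoint sets of signs.

Let $\bar s=\lceil1/\beta\rceil$. Vandermonde matrices are invertible, so there are integers $\nu_1,\dots,\nu_{\bar s}$ with
\begin{equation}\label{eq:match}
\sum_s\nu_ss^d>0,\qquad\sum_s\nu_ss^i=0\quad\text{for }d<i<d+\bar s .
\end{equation}
For each $k$ with $|k|\le n$ and each $s\le\bar s$, take $|c_k\nu_s|$ chains of level $k$. Give them the sign $\theta\operatorname{sign}(c_k\nu_s)$ and the amplitudes
\[
a_l=\kappa\sqrt s\,K_{k_l}^{-\beta}B^{-\beta(n-|k|)/d},\qquad 1\le l\le d.
\]
Let $X^1$ be the sum of all these chains, taken independent. Their number does not depend on $N$. Each value of $\theta$ thus defines a prior on $\cG$.

Since $\prod_la_l^2=\kappa^{2d}s^d(N^dB^n)^{-2\beta}$ and $\sum c_k=1$, we have
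\[
\varrho=\kappa^{2d}(N^dB^n)^{-2\beta}\sum_s\nu_ss^d .
\]
By \eqref{eq:calib}, $\varrho^2\asymp B^{n-d}/N\ge Q_\cG(\alpha)$, and Lemma~\ref{lem:spec} applies with $K=N$. It remains to show that the total variation between the two mixtures tends to zero.

\smallskip\noindent\emph{Step 2: clusters.} Call two design points \emph{close} if their distance is less than $2/K_1$. Link two curves if they contain close points, and call the connected components \emph{clusters}. Given the design, distinct clusters are independent under each mixture.

For a cluster, let $z_l$ be the first $i\ge1$ such that its points in $U_l$ are at mutual distances at least $2/K_i$. Call the cluster \emph{informative} if $|z|>n$.

Consider a prescribed forest on the indices of the design points. Removing leaves one at a time shows that its edges have lengths less than $x_1,x_2,\dots$ with probability at most $\prod_i(2\|f_T\|_\infty x_i)$. Fix an integer $q_0>1/\tau$. The probability that some cluster has more than $q_0$ curves is therefore $O(N^{q_0+1}K_1^{-q_0})=O(NB^{-q_0})=o(1)$.

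Take an informative cluster with $q\le q_0$ curves. Choose $z'\le z$ with positive coordinates and $|z'|=n+1$. For each $l$ with $z'_l\ge2$, the cluster contains two points of $U_l$ at distance less than $2/K_{z'_l-1}$. These pairs are disjoint. Add close pairs one at a time, each joining two sets of curves that are not yet connected, until all $q$ curves are connected. The result is a forest on the design points with at least $q-1$ edges. A prescribed configuration of this kind has probability $O(N^{-(q-1)}B^{-(n+1-d)})$, and there are $O(N^q)$ of them. Hence the number $\mathcal N$ of informative clusters with at most $q_0$ curves satisfies
\begin{equation}\label{eq:count}
\varrho^2\,\EE\mathcal N\lesssim\varrho^2NB^{-(n+1-d)}\lesssim B^{-1}.
\end{equation}

\smallskip\noindent\emph{Step 3: one chain on one cluster.} Fix the design, and a cluster with $p\le\m q_0$ observations. Let $S\in\mathbb R^p$ contain the values of one chain of level $k$ at these observations, divided by $\sigma$. For $\zeta\in\mathbb C^p$, let $M_k^\pm(a,\zeta)=\EE\exp(\zeta^\top S)$. Here $\pm$ is the sign of the chain, $a$ is its vector of amplitudes, and the expectation covers both the scores and the fields. These functions are entire. They are even in each $a_l$, because the fields are symmetric.

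We use the following symmetry of \eqref{eq:chain}. Suppose that $g_l$ vanishes at all the points under consideration, for some $0\le l\le d$. Changing the signs of $\xi_l,\dots,\xi_d$ and of $g_{l+1},\dots,g_{d+1}$ then leaves the observed values unchanged. This operation reverses the sign of the chain and preserves the law of the scores and fields. The observed values thus have the same law for both signs. The same is trivially true if $g_{d+1}$ vanishes at these points.

In particular, $M_k^+=M_k^-$ when some $a_l$ is zero. At $a=0$, both functions equal the exponential of a quadratic form in $\zeta$, which is nonzero. Therefore, as a power series in $a_1^2,\dots,a_d^2$,
\begin{equation}\label{eq:log}
\log(M_k^+/M_k^-)=\Phi(k,\zeta)\prod_la_l^2+\text{terms of higher total degree}.
\end{equation}
The coefficient $\Phi(k,\zeta)$ is also that of $\prod_la_l^2$ in $(M_k^+-M_k^-)/M^+_k(0,\zeta)$. Conditioning on the fields shows that it is a polynomial in $\zeta$ of degree at most $4d$, with bounded coefficients. It is the expectation of an expression that is quadratic in each $f_l$. The fields are independent, so $\Phi$ depends on them only through their covariance matrices at the points of the cluster.

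When $k_l\ge z_l$, the covariance matrix of $f_l$ is $\operatorname{diag}\{\chi_l^2(T_a)\}$. Hence $\Phi(k,\zeta)=\Phi(k\wedge z,\zeta)$. Moreover, we may compute $\Phi(z,\zeta)$ as if every value $f_l(T_a)$ were $\chi_l(T_a)$ times its own independent sign. In that model the curves are independent. Each curve has $d+1$ points, so it misses one of the $d+2$ disjoint supports of $g_0,\dots,g_{d+1}$. The symmetry above, applied to each curve separately, gives $\Phi(z,\zeta)=0$. By Lemma~\ref{lem:smolyak},
\begin{equation}\label{eq:cancel}
\Psi(\zeta):=\sum_kc_k\Phi(k,\zeta)=0\qquad\text{if the cluster is not informative}.
\end{equation}

\smallskip\noindent\emph{Step 4: all chains on one cluster.} Now let $S$ contain the values of $X^1/\sigma$. Multiply all amplitudes by a complex number $w$, and let $M_\theta(w,\zeta)$ be the resulting moment generating function. It is the product of those of the chains. Sum \eqref{eq:log} with the weights $c_k\nu_s$. A term of degree $2i$ in the amplitudes carries the factor $s^iw^{2i}$, so \eqref{eq:match} gives
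\[
\log(M_+/M_-)=\varrho w^{2d}\Psi(\zeta)+O(w^{2(d+\bar s)})\qquad\text{as }w\to0 .
\]
Consequently, the entire function
\[
G(w)=M_+(w,\zeta)-M_-(w,\zeta)\sum_{i=0}^{\bar s}\frac{\{\varrho w^{2d}\Psi(\zeta)\}^i}{i!}
\]
vanishes to order at least $2(d+\bar s)$ at $w=0$.

For $|w|\le N^\beta$, the multiplied amplitudes have modulus at most $\kappa\sqrt{\bar s}$, and $\varrho|w|^{2d}\lesssim1$. Given the fields, the moment generating function is the exponential of a quadratic form of modulus at most $C\kappa^2|\zeta|^2$. Take $\kappa$ so small that this is at most $|\zeta|^2/4$. Then $|G(w)|\lesssim(1+|\zeta|)^C\exp(|\zeta|^2/4)$ on that disc. At $w=1$, the Schwarz lemma gains the factor $N^{-2\beta(d+\bar s)}\le N^{-1}$. Together with \eqref{eq:cancel}, this gives
\begin{equation}\label{eq:mgf}
|M_+(1,\zeta)-M_-(1,\zeta)|\lesssim\big(\varrho\,\mathbf 1\{\text{informative}\}+N^{-1}\big)(1+|\zeta|)^C\exp(|\zeta|^2/4).
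\end{equation}

Let $\ell_\theta$ be the density, with respect to the standard Gaussian measure $\mu$ on $\mathbb R^p$, of $S$ plus standard Gaussian noise. It belongs to $L^2(\mu)$, because the covariance of $S$ given the fields is at most $I/2$. Since $S$ is centered, Jensen's inequality gives $\ell_\theta\ge\exp(-\EE|S|^2/2)\gtrsim1$. The inner product of $\ell_\theta$ with the Hermite polynomial of multi-index $\iota$ is $\EE_\theta S^\iota$. By Parseval's identity and the orthogonality of complex monomials,
\[
\int(\ell_+-\ell_-)^2d\mu=\sum_\iota\frac{(\EE_+S^\iota-\EE_-S^\iota)^2}{\iota!}
=\pi^{-p}\int_{\mathbb C^p}|M_+(1,\zeta)-M_-(1,\zeta)|^2\exp(-|\zeta|^2)\,d\zeta .
\]
By \eqref{eq:mgf}, the $\chi^2$ divergence for the cluster is $\lesssim\varrho^2\mathbf 1\{\text{informative}\}+N^{-2}$. The same bound holds for the Kullback--Leibler divergence.

\smallskip\noindent\emph{Step 5: conclusion.} When all clusters have at most $q_0$ curves, the conditional divergence of the whole sample is $\lesssim\varrho^2\mathcal N+N^{-1}$. The design has the same law under both priors. By \eqref{eq:count} and Pinsker's inequality, the total variation between the mixtures tends to zero.

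\medskip\noindent\textbf{Part III: the term $Q_\cP(\alpha)$.}
We may assume that $\alpha<1/4$, since otherwise $Q_\cP(\alpha)\le N^{-1}$. Let $K=\lceil(N\m)^{2/(4\beta+1)}\rceil$ and $a=\kappa K^{-\beta}$. Let $f$ be the field built from tents on $K$ equal cells of $U$, each of squared norm $1/K$. Put
\[
X^1=\kappa\xi_0e+\kappa\xi_1\bar e+a(\xi_0+\theta\xi_1)f+a(\xi_0-\theta\xi_1)\widetilde f .
\]
Here $\xi_0$ and $\xi_1$ are independent uniform signs, and $\widetilde f$ is an independent copy of $f$. These three are drawn anew for each curve, while $f$ is drawn from the prior.

Given $f$, the covariance is that of a chain of length one, plus a kernel that has operator norm $O(1/K)$ and vanishes on row $t$. Since $\beta<1/4$, Lemma~\ref{lem:spec} applies with $\varrho=a^2$, and the extra kernel has an effect $o(\varrho)$. Also $\varrho^2\gtrsim Q_\cP(\alpha)$.

Reveal the design and all the $\xi_0,\xi_1$. On $U$, each curve equals either $\pm2af$ or $\pm2a\widetilde f$. Let $\mathbb Q$ be the law under which every curve uses its own field. It does not depend on $\theta$. Under $\mathbb Q$ and under each mixture, the cells are independent.

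In one cell, the likelihood ratio of a mixture with respect to $\mathbb Q$ is $\EE_\omega\prod_i(1+\omega W_i)$. The product runs over the curves that use $f$, and $W_i=\pm\tanh(\mathbf y_i^\top\mathbf b_i/\sigma^2)$. Here $\mathbf y_i$ contains the $n_i$ observations of curve $i$ in the cell, and $\mathbf b_i$ contains the corresponding values of the tent, multiplied by $2a$. Under $\mathbb Q$, the $W_i$ are independent and centered, with variances $v_i\le2|\mathbf b_i|^2/\sigma^2\lesssim a^2n_i$. The second moment of the ratio is
\[
\sum_{|A|\text{ even}}\ \prod_{i\in A}v_i\le\exp\Big(\sum_{i<i'}v_iv_{i'}\Big).
\]
Its logarithm bounds the Kullback--Leibler divergence. Sum over the cells and average over the design. Each mixture then has divergence from $\mathbb Q$ at most $Ca^4(N\m)^2/K\le C\kappa^4$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
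The outputs and the targets are bounded, so we may assume that $N$ is large.

In Hilbert--Schmidt norm, each estimate of Step~1 has variance $O(N^{-1/2})$ and squared bias $O(N^{-\uH/2})$. Its error exceeds $N^{-\uH/8}$ with probability $O(N^{-\uH/4})$. With probability $1-O(N^{-1})$, a majority of the estimates is therefore within $N^{-\uH/8}$ of $\Gamma$. On that event, the selected estimate is within $2N^{-\uH/8}$ of a majority, and two majorities intersect. Thus
\[
\|\widetilde\Gamma-\Gamma\|_\HS\le3N^{-\uH/8}.
\]
The complementary event contributes $O(N^{-1})$ to the risks. We condition on a pilot satisfying this inequality.

The circle of Step~2 encloses $\lambda$ and no other eigenvalue of $\Gamma$. It stays at distance at least $\delta/4$ from the spectra of $\Gamma$ and $\widetilde\Gamma$, which contain zero. Let $P=\psi\otimes\psi$ and $c=\ip v\psi$. The Neumann series gives $\|P-P_0\|_\op\lesssim N^{-1}$, and its first term gives $c^2\ge1/2$. Moreover,
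\[
\ip v{\Gamma Pv}=\lambda c^2,\qquad\ip v{\Gamma^2Pv}=\lambda^2c^2,\qquad(\Gamma Pv)(t)=\lambda c\,\psi(t).
\]
These three numbers lie in the intervals of Step~5, on which the output maps are Lipschitz. It suffices to bound the errors of $\widehat\cL_1$, $\widehat\cL_2$ and $\widehat\cL(t)$ as their estimators.

Replacing $P$ by $P_0$ costs $O(N^{-1})$. By \eqref{eq:class}, replacing evaluation at $t$ by integration against $u_{i_*}$ costs $O(h_{i_*}^{H_t})=O(\sqrt{r_t})$. The words of Step~2 have bounded number, length and coefficients. After separating real and imaginary parts, they satisfy the conditions of Lemma~\ref{lem:word} uniformly on the circle.

For $u=u_i-u_{i-1}$, we have $V(u)\lesssim V_i$ and $\Var\ip Xu\lesssim b_i^2$. For $u=v$, the same bounds hold with $i=0$. Both $i_*$ and the $J_i$ are $O(\log N)$. Put $\vartheta=4\uH/(4\uH+1)$. By Lemma~\ref{lem:word} and the definition of $J_i$, the mean squared error at level $i$ is
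\[
\lesssim V_i+\mathbf 1\{J_i>0\}\,q_i\log^CN,\qquad q_i=V_i^{\vartheta}\,b_i^{2(1-\vartheta)}\,n_0^{-d\vartheta}.
\]
The $V_i$ grow geometrically, so $(\sum_{i\le i_*}\sqrt{V_i})^2\lesssim V_{i_*}\lesssim r_t$.

If $Q_\cF(\uH)\le N^{-1}$, the choice of $d$ gives $n_0^{-4d\uH}\le N^{-1}$ for either class. Then every $J_i$ is zero, and the last assertion of the theorem follows.

Otherwise $d=1$ for $\cP$ and $d=\m-1$ for $\cG$, so $q_0=(Nn_0^d)^{-\vartheta}\le Q_\cF(\uH)$. If $i_*\ge1$, the sequence $q_1,\dots,q_{i_*}$ is geometric, with $q_1\le2q_0$ and $q_{i_*}\lesssim r_tN^{-\vartheta}$. Hence $q_i\lesssim Q_\cF(\uH)+r_tN^{-\vartheta}$ at every level. Minkowski's inequality over the $O(\log N)$ levels completes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:fixed} and~\ref{cor:grow}]
Apply Theorems~\ref{thm:low} and~\ref{thm:up}, with $\alpha$ close to $\uH$. The inequality $Q_\cG(\uH)\le N^{-1}$ is equivalent to $(\m-1)\uH\ge1/4$. The inequality $Q_\cP(\uH)\le N^{-1}$ is equivalent to $\m\ge N^{(1-4\uH)/(8\uH)}$. Finally,
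\[
\frac{8\uH}{4\uH+1}>\frac{2H_t}{2H_t+1}\quad\Longleftrightarrow\quad\uH>\frac{H_t}{4+4H_t},
\]
and likewise with both inequalities reversed. This proves everything except Corollary~\ref{cor:grow}(iii). For that part, integrate the bound of Theorem~\ref{thm:up} over $t$. The displayed inequality holds uniformly on an interval containing a minimizer of $H$, so $Q_\cP(\uH)\log^CN\lesssim\int_0^1r_s\,ds$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
The lower bound $N^{-1}$ was obtained in Part~I above. Divide $U$ into $2\m$ equal intervals. At least $\m$ of them have no design point in their interior. Let $f$ be the sum of tents of height $c\m^{-\beta}$ on these intervals. The processes $X^0+\kappa\xi e$ and $X^0+\xi(\kappa e+f)$, with $\xi$ standard Gaussian, produce the same data. By \eqref{eq:pert}, their values of $\lambda$ and $y$ differ by
\[
2\kappa\ip e\psi\ip f\psi+O(\|f\|^2)\qquad\text{and}\qquad\kappa\ip f\psi/\lambda+O(\kappa\|e\|\|f\|+\|f\|^2).
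\]
We have $\ip f\psi\asymp\|f\|\asymp c\m^{-\beta}$, with constants independent of $e$. When $c$ is small, both differences are at least a constant times $\m^{-\beta}\ge\m^{-\alpha}$.

For the upper bound, order the grid and interpolate each curve twice by nearest neighbors, once from the odd-numbered points and once from the even-numbered points. Let $\widehat A$ be the symmetrized sample cross-covariance of the two interpolants. They involve disjoint sets of errors, so \eqref{eq:class} gives
\[
\sup_{s,u}\EE\{\widehat A(s,u)-\Gamma(s,u)\}^2\lesssim N^{-1}+\m^{-2\uH}.
\]
The same bound holds for $\EE\eta^2$, where $\eta=\|\widehat A-\Gamma\|_\op+\|\widehat A(t,\cdot)-\Gamma(t,\cdot)\|$. Estimate $\lambda$ by the $j$th eigenvalue of $\widehat A$, and $|\psi(t)|$ by the modulus of the last expression in \eqref{eq:y}, both truncated to their known ranges. By the spectral gap condition, the errors are $O(\eta)$ when $\eta$ is below a constant depending on $\delta$. Otherwise they are bounded, and so are again $O(\eta)$.
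\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Belhakem(2026)]{Bel} Belhakem, R. (2026). Pooled functional principal components under noisy and random sampling. arXiv:2612.19308.

\bibitem[Belhakem et al.(2021)]{BPRR} Belhakem, R., Picard, F., Rivoirard, V. and Roche, A. (2021). Minimax estimation of functional principal components from noisy discretized functional data. arXiv:2110.12739.

\bibitem[Bickel and Ritov(1988)]{BR} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 381--393.

\bibitem[Bourarach et al.(2026)]{Bou} Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

\bibitem[Cai and Low(2011)]{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 1012--1041.

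\bibitem[Chang and Hu(2026)]{CH} Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

\bibitem[Golovkine et al.(2021)]{GKP} Golovkine, S., Klutchnikoff, N. and Patilea, V. (2021). Adaptive estimation of irregular mean and covariance functions. arXiv:2108.06507.

\bibitem[Hall et al.(2006)]{HMW} Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.}, 34, 1493--1517.

\bibitem[Holzmann and Wilk(2026)]{HW} Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

\bibitem[Kato(1966)]{Kato} Kato, T. (1966). \emph{Perturbation Theory for Linear Operators}. Springer.

\bibitem[Kerkyacharian and Picard(1996)]{KP} Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.}, 24, 485--507.

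\bibitem[Koltchinskii and Li(2023)]{KL} Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

\bibitem[Kong and Valiant(2017)]{KV} Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.}, 45, 2218--2247.

\bibitem[Nemirovski(2000)]{Nem} Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer.

\bibitem[Nemirovski and Yudin(1983)]{NY} Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Robins et al.(2008)]{Rob} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

\bibitem[Shen et al.(2020)]{SGWH} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.}, 48, 3589--3618.

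\bibitem[Smolyak(1963)]{Smo} Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.}, 4, 240--243.

\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wang et al.(2023)]{WPK} Wang, S. G. W., Patilea, V. and Klutchnikoff, N. (2023). Adaptive functional principal components analysis. arXiv:2306.16091, version of October 2024.

\bibitem[Yan and Yao(2026)]{YY} Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

\end{thebibliography}

\end{document}
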